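# Exact Adjoints from Few Forward Products: Operator Norms in Subquadratic Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a matrix $A\in\mathbb R^{d\times d}$ that is accessible only through forward products $x\mapsto Ax$. The standard ways to apply its adjoint are to spend $d$ forward products on every application or to store the matrix. We show that both costs can be reduced polynomially at the same time, for every $A$. For each $\alpha\in(0,1]$, after one sweep over the columns and with storage $\tilde O(d^{\sqrt{4-\alpha^2}})$, every product $A^*y$ can be computed exactly from $d^\alpha$ forward products. As a consequence, a leading singular vector can be approximated with the optimal number $(1+o(1))d$ of forward products in subquadratic storage, whenever the relative spectral gap is at least $d^{-2+\Omega(1)}$. A variant applies the adjoint in subquadratic time. We also prove lower bounds, which show that a polynomial saving in storage requires polynomially many forward products per adjoint product.

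**AMS Classification:** 65F35, 15A69, 68Q25

**Keywords:** Operator norm, adjoint-free method, transposition principle, storage–query tradeoff, Lanczos method, sums of squares

## 1 Introduction

In imaging and scientific computing, a linear map $A\in\mathbb R^{m\times d}$ is often given by a program that returns $Ax$, with no matching program for $A^*$. This already obstructs the computation of
$$\|A\|^2=\max_{\|v\|=1}\|Av\|^2, \tag{1}$$
because the power method and the Lanczos method iterate with $A^*A$.

The random-plane iteration of [2] solves (1) with forward products and $O(m+d)$ storage. It has been extended to adjoint mismatch [3] and to generalized Rayleigh quotients [4]. Bresch and Melnyk [1] proved that it converges linearly under a spectral gap. If $\gamma$ is the gap divided by the spectral width, their local contraction factor is essentially $1-\gamma/(d-1)$, and an example shows that the factor $d-1$ is inherent to the method. They ask whether another adjoint-free algorithm can avoid it [1, Sec. 2.1].

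The answer depends on storage. With room for $md$ numbers, one reads the columns once and the adjoint is free from then on. With little room, one assembles $A^*y$ from the entries $\langle Ae_j,y\rangle$ and pays $d$ products each time. Keeping some columns interpolates linearly: $q$ products per adjoint cost $m(d-q)$ storage. To our knowledge, no better tradeoff was known for general matrices.

Work on transpose-free linear algebra [5, 6, 7] shows that several basic tasks need $\Omega(d)$ forward products. One of them is a single product with the adjoint of an orthogonal matrix [6, Thm. 3.3]. These bounds do not say whether the cost recurs with every further adjoint product. The transposition principle [8] turns a linear program for $A$ into one for $A^*$, but it needs the source code. We show that, even for a black box and with subquadratic storage, the cost $d$ has to be paid only once.

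The closest algebraic work concerns Hurwitz's problem of writing $\|x\|^2\|y\|^2$, for $x,y\in\mathbb R^d$, as a short sum of squares or products of bilinear forms [9]. Hrubeš [10] obtained $O(d^{1.62})$ terms and a related circuit of subquadratic size. The exponent was recently lowered to $\sqrt2$ in [11, Thm. 35], by splitting a four-index tensor along two cuts into pieces counted by integer partitions. We took the idea of using partitions from there and claim no priority for such splittings.

A balanced splitting would cost more than $d$ forward products. We need a very unbalanced one, whose factors can moreover be generated without being stored. Ours is a generating-function form of Borcherds' identity for the free boson [12], and we prove it from scratch. The contribution of this paper is the simulation of the adjoint, its consequences for (1), and its converse.

Sec. 1.1 fixes the model and Sec. 1.2 presents the results. Sec. 2 constructs the simulation and applies it to the operator norm. Sec. 3 contains the lower bounds, and Sec. 4 lists what remains open.

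### 1.1 Preliminaries

**Model.** We work in exact real arithmetic. *Storage* counts all numbers held at any one time, including workspace and tabulated constants. The notation $\tilde O$ hides a fixed power of $\log(md)$. Logarithms are natural, and $\langle G,A\rangle=\operatorname{tr}(G^*A)$.

**Transposition Identities.** A *transposition identity of type $(q,s)$* consists of matrices $B_i,C_i,H_j\in\mathbb R^{d\times m}$ and $G_j\in\mathbb R^{m\times d}$ such that
$$A^*=\sum_{i=1}^q B_iAC_i+\sum_{j=1}^s\langle G_j,A\rangle H_j\qquad\text{for all }A\in\mathbb R^{m\times d}. \tag{2}$$
Once the $s$ numbers $\langle G_j,A\rangle$ are stored, (2) yields $A^*y$ from the $q$ forward products $A(C_iy)$. The smallest instance is $A^*=-JAJ^*+\operatorname{tr}(A)I_2$ for $2\times2$ matrices, where $J$ is the rotation by a right angle.

**Partitions.** We write a partition as its sequence of multiplicities $\theta=(\theta_1,\theta_2,\dots)$. Its weight is $|\theta|=\sum_n n\theta_n$, and we put $\theta!=\prod_n\theta_n!$ and $\xi^\theta=\prod_n\xi_n^{\theta_n}$. Let $P(K)$ be the number of partitions of weight at most $K$, and let $N(K)=(K+1)P(K)$. Deleting a smallest part shows that $P(K)\le2P(K-1)$. The Hardy–Ramanujan formula [14] implies that both $\log P(K)$ and $\log N(K)$ equal
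$$c\sqrt K+O(\log(K+2)),\qquad c=\pi\sqrt{2/3}. \tag{3}$$

**Spectral Error.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^*A$. Following [1], we set $\delta=\lambda_1-\lambda_2$, $\Delta=\lambda_1-\lambda_d$, and $\varepsilon(v)=\lambda_1-\|Av\|^2$ for unit vectors $v$. If $\delta>0$, the relative gap is $\gamma=\delta/\Delta$.

### 1.2 Main Contributions

**Theorem 1.1 (Main Theorem).** *Let $m,d\ge2$ and $1\le q\le d$. There is a deterministic algorithm with storage*
$$S=\tilde O\Big(\exp\sqrt{2\log^2m+2\log^2d-\log^2q}\Big) \tag{4}$$
*that does the following for every $A\in\mathbb R^{m\times d}$. It evaluates $Ae_1,\dots,Ae_d$ once. Afterwards, for each $y\in\mathbb R^m$ it receives, it returns $A^*y$ exactly, using at most $q$ forward products. The setup and each call take a number of arithmetic operations polynomial in $md$.*

For $m=d$ and $q=\lfloor d^\alpha\rfloor$, the storage is $\tilde O(d^\beta)$ with
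$$\alpha^2+\beta^2=4 .$$
Hence any power of $d$ in forward products saves a power of $d$ in storage. Storage $\tilde O(d^{\sqrt3})$ suffices for $q=o(d)$. Storage $o(d^2)$ suffices for $q=d^{o(1)}$, as one sees by taking $\log q\sim\sqrt{\log d}\,\log\log d$.

We complement the theorem with three results, stated here for $m=d$.

1. **Operator norm.** After the sweep, the expected spectral error decays at the rate $\exp(-\sqrt\gamma/(q+1))$ per forward product (Thm. 2.6). If $\gamma\ge d^{-2+\Omega(1)}$, then $(1+o(1))d$ products and storage $d^{2-\Omega(1)}$ suffice for high accuracy (Cor. 2.7). This number of products is optimal, including its leading constant, even with unlimited storage (Prop. 2.8).
2. **Running time.** For $\alpha\le3/4$, the adjoint can be applied with $O(d^\alpha)$ forward products and $O(d^{2-\alpha^2/20})$ further operations (Thm. 2.9).
3. **Converse.** Every regular simulation, even an adaptive and nonlinear one, yields an identity of the form (2) (Thm. 3.1). For $q\le d/4$ it therefore needs $S\ge d^2/(12q)$ (Cor. 3.2).

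This answers the question of [1] for subquadratic storage: the factor $d$ in the rate drops to $d^{o(1)}$, at an unavoidable additive cost of $d$ products. It does not settle the question for $O(m+d)$ storage.

The proof of Thm. 1.1 uses a tensor-valued polynomial $W(z)$ whose value at $z=1$ is transposition. Its low-order coefficients form the first sum in (2), and its high-order coefficients form the second.

## 2 Adjoint Simulation in Subquadratic Storage

### 2.1 A Quadratic Form with Two Expansions

Fix integers $w_1,w_2\ge1$ and put $D=2w_1+2w_2$. We use indeterminates $\xi_n,\eta_n$ for $1\le n\le w_1$ and $a_n,b_n$ for $1\le n\le w_2$. An indeterminate with index $n$ has weight $n$. We set $\xi_n=\eta_n=0$ for $n>w_1$.

The Laguerre polynomials $\ell_i(x)=\sum_{r=0}^{i-1}\binom{i}{r+1}(-x)^r/r!$ have degree $i-1$ and satisfy
$$\int_0^\infty \ell_i(x)\ell_j(x)\,xe^{-x}\,\mathrm dx=i\,\mathbf 1_{i=j}. \tag{5}$$
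For $n\in\mathbb Z$, define the linear forms
$$\varphi_n=(1-z)\sum_{i=1}^{w_2}\ell_i\big((1-z)n\big)\,a_i,\qquad \psi_n=(1-z)\sum_{i=1}^{w_2}\ell_i\big((1-z)n\big)\,b_i .$$
The coefficient of $a_i$, respectively $b_i$, is a polynomial in $z$ of degree at most $i$ that vanishes at $z=1$. Finally, define a quadratic form with coefficients in $\mathbb R[[z]]$ by
$$Q=\sum_{n\ge1}\big(\xi_n\varphi_{-n}+n\eta_n\psi_{-n}\big)+\sum_{n\ge1}z^n(\xi_n+n\varphi_n)(\eta_n+\psi_n). \tag{6}$$

**Lemma 2.1.**

*(i) The coefficient in $Q$ of a monomial of weight $t$ is a polynomial in $z$ of degree at most $t$.*

*(ii) At $z=1$ we have $Q=\sum_n\xi_n\eta_n+\sum_n n\,a_nb_n$.*

*(iii) With coefficients read as Laurent series in $1/z$,*
$$Q=\sum_{n\ge1}z^n\big(\xi_n\psi_n+n\eta_n\varphi_n\big)+\sum_{n\ge1}z^{-n}(z^n\xi_n+n\psi_{-n})(z^n\eta_n+\varphi_{-n}). \tag{7}$$

*Proof.* After multiplying out, both (6) and (7) contain the finite sum
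$$\sum_{n=1}^{w_1}\big(z^n\xi_n\eta_n+\xi_n\varphi_{-n}+n\eta_n\psi_{-n}+z^n\xi_n\psi_n+nz^n\eta_n\varphi_n\big).$$
It obeys the degree bound in (i) and equals $\sum_n\xi_n\eta_n$ at $z=1$. What remains is $\sum_{n\ge1}nz^n\varphi_n\psi_n$ in (6) and $\sum_{n\ge1}nz^{-n}\varphi_{-n}\psi_{-n}$ in (7).

The function $1/(1-z)$ has the expansions $\sum_{n\ge0}z^n$ at $0$ and $-\sum_{n\ge1}z^{-n}$ at $\infty$. Apply $(z\,\mathrm d/\mathrm dz)^r$ with $r\ge1$. The result is a rational function that vanishes at $\infty$ and has its only pole at $z=1$, with leading term $r!/(1-z)^{r+1}$. Hence
$$(1-z)^{r+1}\sum_{n\ge1}n^rz^n\qquad\text{and}\qquad-(1-z)^{r+1}\sum_{n\ge1}(-n)^rz^{-n}$$
are the same polynomial $\mathcal E_r(z)$. It has degree at most $r$, and $\mathcal E_r(1)=r!$.

Write $x\ell_i(x)\ell_j(x)=\sum_{r=1}^{i+j-1}c_rx^r$. Substituting $x=\pm(1-z)n$ shows that the coefficient of $a_ib_j$ in each of the two remaining sums is $\sum_rc_r\mathcal E_r(z)$. This proves (iii). This coefficient has degree less than $i+j$, which proves (i). Its value at $z=1$ is $\sum_rc_r\,r!$, the integral in (5), which proves (ii). ∎

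### 2.2 The Transposition Identity

Expansion (6) separates $(\xi,a)$ from $(\eta,b)$, and expansion (7) separates $(\xi,b)$ from $(\eta,a)$. In both, the two groups are coupled by a single product for each $n$. This is why partitions count the terms below.

**Proposition 2.2.** *Let $m\le P(w_1)$ and $d\le P(w_2)$. For all integers $K,K'\ge0$ with $K+K'=D-1$, there is a transposition identity of type $(N(K),N(K'))$ on $\mathbb R^{m\times d}$.*

*Proof.* Index the rows by $m$ distinct partitions of weight at most $w_1$, and the columns by $d$ distinct partitions of weight at most $w_2$. For rows $\kappa,\kappa'$ and columns $\mu,\mu'$, let $W(z)$ be the coefficient of $\xi^\kappa\eta^{\kappa'}a^\mu b^{\mu'}$ in $\exp Q$. By Lem. 2.1(i), it is a polynomial of degree at most $D$. By Lem. 2.1(ii),
$$W(1)=\mathbf 1_{\kappa=\kappa'}\,\mathbf 1_{\mu=\mu'}\,\frac{\prod_nn^{\mu_n}}{\kappa'!\,\mu!}. \tag{8}$$
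We split $W(1)$, the sum of all coefficients of $W$, into two parts.

*The coefficients of $z^0,\dots,z^K$.* Exponentiating (6) gives $\exp Q=\sum_\theta z^{|\theta|}L_\theta R_\theta$, where $\theta$ runs over all partitions and
$$L_\theta=\frac1{\theta!}\exp\Big(\sum_n\xi_n\varphi_{-n}\Big)\prod_n(\xi_n+n\varphi_n)^{\theta_n},\qquad R_\theta=\exp\Big(\sum_nn\eta_n\psi_{-n}\Big)\prod_n(\eta_n+\psi_n)^{\theta_n}. \tag{9}$$
Here $L_\theta$ involves only $\xi,a,z$, and $R_\theta$ involves only $\eta,b,z$. Neither contains negative powers of $z$. Let $L_{\theta,t}(\kappa,\mu)$ be the coefficient of $z^t\xi^\kappa a^\mu$ in $L_\theta$, and define $R_{\theta,t}(\kappa',\mu')$ likewise. The first $K+1$ coefficients of $W$ add up to
$$\sum_{|\theta|+t\le K}L_{\theta,t}(\kappa,\mu)\sum_{t'\le K-|\theta|-t}R_{\theta,t'}(\kappa',\mu').$$
This is a sum of at most $N(K)$ products of a function of $(\kappa,\mu)$ and a function of $(\kappa',\mu')$.

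*The coefficients of $z^{K+1},\dots,z^D$.* Put $\zeta=1/z$ and multiply every indeterminate of weight $n$ by $\zeta^n$. The forms $\varphi_n,\psi_n$ become forms $\tilde\varphi_n,\tilde\psi_n$ whose coefficients are polynomials in $\zeta$. Expansion (7) becomes
$$\sum_{n\ge1}\big(\xi_n\tilde\psi_n+n\eta_n\tilde\varphi_n\big)+\sum_{n\ge1}\zeta^n(\xi_n+n\tilde\psi_{-n})(\eta_n+\tilde\varphi_{-n}).$$
This has the shape of (6), with the groups $(\xi,b)$ and $(\eta,a)$. The coefficient of $\xi^\kappa\eta^{\kappa'}a^\mu b^{\mu'}$ in its exponential is $\zeta^{|\kappa|+|\kappa'|+|\mu|+|\mu'|}W(1/\zeta)$. To obtain $\zeta^DW(1/\zeta)$, we multiply by
$$\zeta^{w_1+w_2-|\kappa|-|\mu'|}\cdot\zeta^{w_1+w_2-|\kappa'|-|\mu|}.$$
These are nonnegative powers, and each can be absorbed into the factor of its own group. The previous argument therefore applies to the coefficients of $\zeta^0,\dots,\zeta^{K'}$ in $\zeta^DW(1/\zeta)$, which are those of $z^D,\dots,z^{K+1}$ in $W$. Their sum consists of at most $N(K')$ products of a function of $(\kappa,\mu')$ and a function of $(\kappa',\mu)$.

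Now add the two parts and divide by the fraction in (8), which is a function of $\kappa'$ times a function of $\mu$. After padding with zero terms, we obtain
$$\mathbf 1_{\kappa=\kappa'}\mathbf 1_{\mu=\mu'}=\sum_{i=1}^{N(K)}B_i(\mu,\kappa)\,C_i(\mu',\kappa')+\sum_{j=1}^{N(K')}G_j(\kappa,\mu')\,H_j(\mu,\kappa').$$
Multiplying by $A(\kappa,\mu')$ and summing over $\kappa$ and $\mu'$ gives the entry $(\mu,\kappa')$ of (2). ∎

### 2.3 Implementation and Proof of the Main Theorem

Each matrix in (2) is as large as $A$, so it has to be generated when it is needed.

**Lemma 2.3.** *In Prop. 2.2, let $w_1,w_2$ be minimal. Then any row of $B_i^*$, $C_i^*$, $G_j$ or $H_j^*$ can be computed with $\tilde O(d)$ operations and storage.*

*Proof.* Minimality gives $P(w_1)\le2m$ and $P(w_2)\le2d$. Thus $D=O(\log^2(md))$ by (3). By (9), the coefficient of $\xi^\kappa$ in $L_\theta$ is
$$\prod_{n\le D}\ \sum_{r=0}^{\min(\kappa_n,\theta_n)}\frac{\varphi_{-n}^{\,\kappa_n-r}\,(n\varphi_n)^{\theta_n-r}}{r!\,(\kappa_n-r)!\,(\theta_n-r)!}. \tag{10}$$
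We compute this polynomial in $a$ and $z$ modulo $z^{D+1}$ and modulo all monomials in $a$ of weight above $w_2$. A polynomial truncated in this way has at most $2(D+1)d$ coefficients.

Building up (10) takes $D^{O(1)}$ additions, scalings and multiplications by one linear form. Each costs $D^{O(1)}d$ operations. Row $\kappa$ of $B_i^*$ is then read off and rescaled. The other three families come from products of the same shape, followed by shifts and partial sums in the exponent of $z$ or $\zeta$. ∎

*Proof of Theorem 1.1.* Take $w_1,w_2$ minimal with $P(w_1)\ge m$ and $P(w_2)\ge d$. Take $K$ maximal with $N(K)\le q$, which is possible because $N(0)=1$. Since $q\le P(w_2)$, we have $K\le w_2$, so $K'=D-1-K\ge0$.

Put $\Lambda=\log(md)$. By (3), the numbers $c\sqrt{w_1}$, $c\sqrt{w_2}$ and $c\sqrt K$ differ from $\log m$, $\log d$ and $\log q$ by $O(\log\Lambda)$. Therefore
$$c^2K'=\Phi+O(\Lambda\log\Lambda),\qquad \Phi:=2\log^2m+2\log^2d-\log^2q .$$
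Since $q\le d$, we have $\Phi\ge\log^2m+\log^2d\ge\Lambda^2/2$. It follows that $c\sqrt{K'}=\sqrt\Phi+O(\log\Lambda)$, and so $s:=N(K')=\tilde O(e^{\sqrt\Phi})$. It also follows that $\max(m,d)\le e^{\sqrt\Phi}$.

By Lem. 2.3, we can apply $B_i$, $C_i$ or $H_j$ to a vector, or extract a column of $G_j$, with $\tilde O(md)$ operations and $\tilde O(m+d)$ storage. During the setup we accumulate the $s$ numbers $\langle G_j,A\rangle=\sum_l\langle G_je_l,Ae_l\rangle$, discarding each column of $A$ after use. Given $y$, we evaluate (2) at $y$ term by term. This takes $N(K)\le q$ forward products. The storage is $s+\tilde O(m+d)$ throughout, and the operation counts are polynomial. ∎

**Remark 2.4.** The constants produced by (10) are rational numbers with $D^{O(1)}$ bits. Errors in the forward products are therefore amplified by at most $\exp(D^{O(1)})$, and polylogarithmically many additional digits compensate for this. The method is not suited to forward products with substantial noise.

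The logarithmic factors in (4) are large, so Thm. 1.1 is an asymptotic statement. The next example has worse exponents but takes effect in moderate dimensions. It uses the interpolation idea of Alman and Williams [13].

**Example 2.5.** Let $d=2^t$ and index the coordinates by $x\in\mathbb F_2^t$. For $u\in\mathbb F_2^{2t}$, set $u_0=u_{2t+1}=0$ and define
$$u'=(u_{2j})_{j\le t},\qquad u''=(u_{2j-1}+u_{2j+1})_{j\le t},\qquad \Pi_ue_x=(-1)^{u''\cdot x}e_{x+u'}.$$
The map $u\mapsto(u',u'')$ is a linear bijection, so the $\Pi_u$ are the real Pauli matrices. They form an orthogonal basis of $\mathbb R^{d\times d}$ and satisfy $\Pi_u^*=(-1)^{u'\cdot u''}\Pi_u$. For each character $\chi$ of $\mathbb F_2^{2t}$, some $v$ satisfies $\Pi_v\Pi_u\Pi_v^*=\chi(u)\Pi_u$ for all $u$.

Modulo 2, we have $u'\cdot u''=\sum_iu_iu_{i+1}=\sum_iu_i-\nu(u)$, where
$$\nu(u)=\frac14\sum_{i=0}^{2t}\big(1-(-1)^{u_i+u_{i+1}}\big)$$
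counts the runs of ones in $u$. Exactly $\binom{2t+1}{2\nu}$ vectors have $\nu$ runs.

For $0\le k\le t$, interpolate $(-1)^\nu$ by a polynomial of degree at most $k$ at the $k+1$ integers with $t-k\le2\nu\le t+k+1$. Expanding in characters gives a combination of the maps $A\mapsto\Pi_vA\Pi_v^*$ that transposes every $\Pi_u$ with $\nu(u)$ in this range. Storing $\langle\Pi_u,A\rangle$ for the other $u$ yields an identity with
$$q=\sum_{j\le k}\binom{2t+1}{j},\qquad s=\sum_{j<t-k}\binom{2t+1}{j}.$$
For $d=2^{20}$ and $k=2$, this is $q=862$ and $s<0.35\,d^2$. Storing $35\%$ of the columns would instead leave more than $680\,000$ forward products per adjoint.

### 2.4 Convergence Rates for the Operator Norm

By Thm. 1.1, any algorithm that makes $k$ adjoint products can be run unchanged with $d+kq$ forward products in their place. This covers least-squares solvers, products with the Hermitian part $(A+A^*)/2$ used in [4], and the mismatch norm of [3]. We give the details for (1). The error estimate is the classical Chebyshev argument, cf. [15].

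**Theorem 2.6.** *Let $d\ge3$, $\delta>0$, $1\le q\le d$ and $k\ge1$. With the storage (4) and at most $d+(2k+1)(q+1)$ forward products, one can compute a random unit vector $v^k$ such that*
$$\mathbb E[\varepsilon(v^k)]\le\sqrt{2\pi d}\,\Delta\,e^{-2k\sqrt\gamma}.$$

*Proof.* Let $M=A^*A$, let $v^0$ be uniform on the sphere, and let $v^k$ maximize $\|Av\|$ over the unit vectors in $\operatorname{span}\{v^0,Mv^0,\dots,M^kv^0\}$.

The Lanczos recurrence finds the tridiagonal projection of $M$ with at most $k+1$ products with $M$ and $O(m+d)$ workspace. The leading eigenvector of this projection can be computed to any accuracy in $O(d)$ storage, and we regard that step as exact. A second run, with at most $k$ products, assembles $v^k$. By Thm. 1.1, each product with $M$ costs at most $q+1$ forward products.

If $\gamma=1$, then $(M-\lambda_dI)v^0$ is almost surely a leading eigenvector. Otherwise, let $p$ be the Chebyshev polynomial of degree $k$ for the interval $[\lambda_d,\lambda_2]$. Then $|p|\le1$ on this interval, and
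$$p(\lambda_1)\ge\frac12\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^k\ge\frac12e^{2k\sqrt\gamma}.$$
Let $\tau$ be the component of $v^0$ along the leading eigenvector. The remaining part of $p(M)v^0$ has norm at most one. Comparing $v^k$ with the normalization of $p(M)v^0$ thus gives $\varepsilon(v^k)\le\Delta/(1+p(\lambda_1)^2\tau^2)$. For $d\ge3$, the density of $\tau$ is at most $\sqrt{d/(2\pi)}$. Integrating over $\tau\in\mathbb R$ yields $\mathbb E[\varepsilon(v^k)]\le\Delta\sqrt{\pi d/2}\,/p(\lambda_1)$. ∎

Bounds for the residual and for the distance to the leading eigenvector follow as in [1, Cor. 2.9].

**Corollary 2.7.** *Fix $g\in[0,1)$. Let $m=d$ be large and $\gamma\ge d^{-2g}$. Then $d+O(d/\log d)$ forward products and storage $\tilde O\big(d^{\sqrt{4-(1-g)^2}}\big)$ suffice to find a unit vector $v$ with $\mathbb E[\varepsilon(v)]\le\Delta\,d^{-\log d}$.*

*Proof.* Apply Thm. 2.6 with $k=\lceil d^g\log^2d\rceil$ and $q=\lfloor d^{1-g}/\log^3d\rfloor$. ∎

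A standard hidden-direction argument shows that the leading term $d$ cannot be reduced. See [6, 7] for related bounds.

**Proposition 2.8.** *Suppose a randomized algorithm with unlimited storage makes $n<d$ forward products and returns a unit vector $v$. Then $\mathbb E[\varepsilon(v)]\ge1-(n+1)/d$ for some $A$ with $\delta=\Delta=1$.*

*Proof.* Let $A=e_1u^*$ with $u$ uniform on the sphere, and fix the algorithm's randomness. We may assume that the queries $x_1,\dots,x_n$ are orthonormal. Complete them to an orthonormal basis with $v\in\operatorname{span}\{x_1,\dots,x_{n+1}\}$.

Each $x_i$ is a function of the numbers $\langle u,x_l\rangle$ with $l<i$. Given these numbers, the remaining part of $u$ is uniform on a sphere in $\{x_1,\dots,x_{i-1}\}^\perp$. Hence $(\langle u,x_i\rangle)_{i\le d}$ is uniform on the unit sphere, and $\mathbb E[\langle u,v\rangle^2]\le(n+1)/d$. Since $\varepsilon(v)=1-\langle u,v\rangle^2$, the claim follows by averaging. ∎

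### 2.5 Subquadratic Running Time

Applying the adjoint of a stored dense matrix costs $d^2$ operations. At some loss in the storage exponent, the simulation is faster than this.

**Theorem 2.9.** *Fix $\alpha\in(0,3/4]$ and let $m=d$. After one sweep over the columns, each product $A^*y$ can be computed with $O(d^\alpha)$ forward products and $O(d^{2-\alpha^2/20})$ further operations. The storage is $O(d^{2-\alpha^2/20})$ throughout.*

*Proof.* Let $n=\lceil d^{1/5}\rceil$. After padding with zeros, regard $A$ as an element of $(\mathbb R^{n\times n})^{\otimes5}$. Put $\beta=\sqrt{4-\alpha^2}<2-\alpha^2/4$.

The proof of Thm. 1.1 gives an identity on $\mathbb R^{n\times n}$ with $q\le n^\alpha$ and $s=\tilde O(n^\beta)$. We tabulate it in $O(n^4)$ storage and write it as $\mathcal T=\mathcal X+\mathcal R$, where $\mathcal T$ is transposition and $\mathcal X,\mathcal R$ are the two sums in (2). Telescoping gives
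$$A^*=\mathcal X^{\otimes5}(A)+\sum_{l=1}^5\big(\mathcal X^{\otimes(l-1)}\otimes\mathcal R\otimes\mathcal T^{\otimes(5-l)}\big)(A).$$

The first term is a sum of $O(d^\alpha)$ matrices $BAC$, where $B$ and $C$ are Kronecker products of five $n\times n$ matrices. Applying it to $y$ takes $O(d^\alpha)$ forward products and $O(d^\alpha n^6)=O(d^{1.95})$ operations.

Up to the order of the tensor factors, the $l$-th remaining term is $\sum_{j\le s}H_j\otimes Z_{l,j}$ with $Z_{l,j}\in\mathbb R^{n^4\times n^4}$. The entries of $Z_{l,j}$ are linear in $A$, with coefficients that are products of five tabulated numbers. We accumulate them during the sweep, in storage $5sn^8$.

Applying $H_j\otimes Z_{l,j}$ to $y$ takes $O(n^6)$ operations and one product of an $n^4\times n^4$ matrix with an $n^4\times n$ matrix. A matrix product with dimensions $L,L,L^\rho$, in any order, takes $L^{2+o(1)}$ operations for $\rho\le0.3$ [16]. Here $\rho=1/4$. All these terms together therefore cost $n^{8+\beta+o(1)}$ in time and storage. Both $(8+\beta)/5$ and $1.95$ are strictly smaller than $2-\alpha^2/20$. ∎

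In particular, a black box that applies $A$ in time $d^{2-\Omega(1)}$ can be converted, in polynomial time, into one that applies $A^*$ in time $d^{2-\Omega(1)}$.

## 3 Lower Bounds

An *$(S,q)$-scheme* stores $\sigma=\sigma(A)\in\mathbb R^S$. Given $y$, it obtains the answers
$$r_i=A\,x_i(y,\sigma,r_1,\dots,r_{i-1}),\qquad i=1,\dots,q,$$
and returns $h(y,\sigma,r_1,\dots,r_q)$. We charge neither for computing $\sigma$ nor for workspace.

One real number can encode a whole matrix, so some regularity is needed. We call a scheme *regular* if there is an input $(A_0,y_0)$ with two properties. The maps $\sigma,x_i,h$ are $C^2$ near the arguments they receive on this input, and the output is $A^*y$ for all nearby inputs. A correct program with a bounded number of arithmetic operations and comparisons gives a regular scheme, because it follows a single branch on some open set of inputs.

**Theorem 3.1.** *If a regular $(S,q)$-scheme on $\mathbb R^{m\times d}$ exists and $q<d$, then there is a transposition identity of type $(q,S)$ on $\mathbb R^{m\times(d-q)}$.*

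*Proof.* For $y$ near $y_0$, write $x_i(y)$ for the $i$-th query on input $(A_0,y)$. Differentiate the computation with respect to $A$ at $A_0$, in a direction $E$ with $\sigma'(A_0)E=0$. The derivatives of the answers satisfy
$$\dot r_i=Ex_i(y)+A_0\sum_{l<i}(\partial_{r_l}x_i)\,\dot r_l .$$
Solving this triangular system and differentiating the output gives
$$E^*y=\sum_{i=1}^qB_i(y)\,E\,x_i(y), \tag{11}$$
where $B_i(y)\in\mathbb R^{d\times m}$ and $x_i(y)$ are $C^1$ in $y$ and independent of $E$.

Let $J\in\mathbb R^{d\times(d-q)}$ have orthonormal columns orthogonal to all $x_i(y_0)$. Take $E=FJ^*$, so that $Ex_i(y_0)=0$. When we differentiate (11) at $y_0$, the derivatives of the $B_i$ drop out. Multiplying by $J^*$ yields
$$F^*=\sum_{i=1}^q\big(J^*B_i(y_0)\big)\,F\,\big(J^*x_i'(y_0)\big).$$
This holds on the subspace $\{F:\sigma'(A_0)(FJ^*)=0\}$, which has codimension at most $S$. The difference of the two sides is therefore a linear map of $F$ of rank at most $S$, which is (2). ∎

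**Corollary 3.2.** *A regular $(S,q)$-scheme with $q<d$ satisfies*
$$S\ge(m-qd)(d-q)\qquad\text{and}\qquad S\ge j\big(d-(j+1)q\big)\quad\text{for }1\le j\le m.$$
*In particular, $S\ge d^2/(12q)$ if $m=d$ and $q\le d/4$.*

*Proof.* Take the identity from Thm. 3.1 and a subspace $Y\subseteq\mathbb R^m$, and put $U=\sum_iC_iY$. The matrices $F$ with range in $Y$ that vanish on $U$ form a space of dimension $\dim Y\cdot(d-q-\dim U)$. If such an $F$ is orthogonal to all $G_j$, then (2) gives $F^*y=0$ for all $y\in Y$, and so $F=0$. Hence this dimension is at most $S$.

The choice $Y=\bigcap_i\ker C_i$ gives the first bound, and any $Y$ of dimension $j$ gives the second. For the last claim, take $j=\lfloor d/(2q)\rfloor$. Then $j\ge d/(3q)$ and $(j+1)q\le3d/4$. ∎

The exponential in (4) falls below $md$ exactly when $q$ exceeds the aspect ratio $\max(m/d,d/m)$. By Cor. 3.2, this threshold is real: if $q$ is small compared with both $d$ and the aspect ratio, then $S\ge(1-o(1))md$.

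**Remark 3.3.** Insert $F=yw^*$ into the identity of Thm. 3.1, and multiply by $w^*$ on the left and by $y$ on the right. This writes $\|y\|^2\|w\|^2$ as a sum of $q+S$ products of bilinear forms. For $m=d$, a regular scheme with $q\le d/2$ and $S\le d^{\sqrt2-\Omega(1)}$ would therefore improve the exponent of [11] for Hurwitz's problem.

Our queries $C_iy$ feed the coordinates of an output-space vector back into $A$. The random-plane iteration, in contrast, uses its outputs only through inner products. The next result shows that the feedback is essential.

**Proposition 3.4.** *Let $m\ge d>q$ and $M=A^*A$. Consider a scheme that stores $\sigma(M)\in\mathbb R^S$ and returns $Mv$ after $q$ adaptive queries $x_i$, of which it sees only the numbers $\langle Ax_i,Ax_l\rangle$. If it is regular at some $(M_0,v_0)$ with $M_0$ positive definite, then $S\ge(d-q)(d-q+1)/2$.*

*Proof.* As for (11), every symmetric $E$ with $\sigma'(M_0)E=0$ satisfies
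$$Ev=\sum_{i,l}\langle x_i(v),Ex_l(v)\rangle\,f_{il}(v)$$
near $v_0$, where $x_i(v),f_{il}(v)\in\mathbb R^d$ are $C^1$ and independent of $E$. If also $Ex_i(v_0)=0$ for all $i$, then the right-hand side has derivative zero at $v_0$, and so $E=0$. Thus $\sigma'(M_0)$ is injective on the symmetric matrices that annihilate all $x_i(v_0)$. These form a space of dimension at least $(d-q)(d-q+1)/2$. ∎

## 4 Conclusions

After one sweep, the adjoint of any black-box square matrix can be applied exactly with $d^\alpha$ forward products in subquadratic storage. In particular, a leading singular vector can be approximated with an asymptotically optimal number of forward products without storing the matrix.

Three questions remain. First, for $\alpha<1$ the optimal storage exponent lies between $2-\alpha$ and $\sqrt{4-\alpha^2}$, and we do not know its value. Second, with $O(d)$ storage, Cor. 3.2 shows that each exact adjoint product costs $\Omega(d)$ forward products, but it does not exclude a faster norm estimator that never forms such products. Third, our results are asymptotic and have not been tested numerically. It is open whether some stable identity gives large savings in the dimensions used in imaging.
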